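# Halving the Exponent for Optimal Planning with Piecewise-Constant non-FIFO Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum travel time planning, without waiting, in graphs whose edge times are piecewise constant and need not be FIFO (first-in-first-out). For $n$ states, $c$ subdomains per edge and $k$ edge transitions, Lee, Yoo, Anstee and Fitch gave an $O((nc)^{k+2})$ algorithm. We find an exactly optimal path and departure time in $\tilde O\big((nc)^{1+k/(2+\log_n c)}\big)$ operations. This at least halves the exponent and is never more than $\tilde O(c\,n^{k+1})$. The policy is stored implicitly, which is necessary because an explicit one can have $c^k$ subdomains. For integer data and randomised algorithms, we prove that the infimum of the achievable coefficients of $k$ in the exponent of $nc$ equals the asymptotic exponent of the $q$-SUM problem. Finally, when the edge times switch at independent random instants of bounded density, we compute an explicit policy with expected additive error $\varepsilon$. This takes time polynomial in the instance size and in the normalised horizon, density and inverse error.

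## I. Introduction

A vehicle in an ocean current usually cannot hold its position, and by leaving later it may arrive earlier. Planning for it is a time-dependent shortest path (TDSP) problem with neither waiting nor the FIFO property. An early arrival at a state no longer dominates a late one, and optimal paths may contain cycles.

Lee, Yoo, Anstee and Fitch [1] studied the case of piecewise-constant edge times, which is the form in which forecasts are supplied. Their value iteration has time complexity $O((nc)^{k+2})$ [1, Theorem 2], where $n$ and $c$ stand for their $|S|$ and $|C_m|$. This is polynomial only for fixed $k$, so the coefficient of $k$ governs how far ahead one can plan.

In this paper, we reduce the exponent from $k+2$ to $1+k/(2+\log_n c)$, up to factors polynomial in $k$ and $\log(nc)$. The coefficient of $k$ is at most $1/2$, and at most $1/3$ when $c\ge n$. The algorithm is deterministic and exact, and it solves both planning problems of [1] with no further assumption. It rests on an asymmetry in time. Along a path, subdomain counts multiply when travel time is indexed by departure, but they only add when it is indexed by arrival. We use both indexings and join them at an off-centre point of the path. The output is a data structure that returns an optimal path for any state and departure window. We show that no algorithm that writes out the whole policy, as [1] does, can have an exponent below $k$.

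We then ask how much further one can go. For integer data, the worst-case coefficient $1/2$ can be lowered if and only if $q$-SUM on lists of size $N$ can be solved in randomised time $N^{(1/2-\varepsilon)q}$ for some $q$ and $\varepsilon>0$. Among algorithms polynomial in $c$, the factor $n^k$ cannot be replaced by $n^{(1-\varepsilon)k}$ unless satisfiability of subquadratic-size circuits can be decided exponentially faster than by exhaustive search.

For flow fields we also give a guarantee that is polynomial in the horizon, measured in units of the shortest edge time. It requires independent random switching times of bounded density and allows a small expected additive error. The graph and the edge time values remain arbitrary.

### A. Related work

Orda and Rom [2] studied TDSP under several waiting rules. Without waiting the non-FIFO problem is NP-hard, and Zeitz [3] gives a short proof. Our reduction from $q$-SUM uses the usual device of such proofs, an edge that is fast only at a target time. Foschini, Hershberger and Suri [4] determined the complexity of FIFO arrival functions, and Thomas et al. [5] obtain linear-size plans covering all start times when waiting is allowed in safe intervals. Neither applies to our setting. We know of no earlier improvement of the exponent in [1], apart from plain enumeration of paths when the departure time is given.

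Propagating functions of time through a network is classical [2], [6], and meeting in the middle is due to Horowitz and Sahni [7]. Abboud and Lewi [8] relate exact-weight paths in static graphs to $q$-SUM. Bringmann, Kulik and Węgrzycki [9] prove an equivalence between $q$-SUM and approximate two-dimensional knapsack. We borrow the replacement of an inequality by a few equalities from [10], [11].

Recent preprints improve on the classical algorithms for 3-SUM [12] and for $q$-SUM with odd $q$ [13]. To our knowledge, no exponent below $q/2$ is known. We do not use the Exponential Time Hypothesis or its strong form for bounded clause width, whose refutation has been announced (see [14]).

The random model is a form of smoothed analysis [15]. Bounded densities, and conditioning on all variables but one, follow Beier and Vöcking [16].

## II. Background and Problem Formulation

### A. Time-dependent directed graph

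Let $G=(S,E)$ be a directed graph with $n\ge2$ states, possibly with loops, and let $S_g\subset S$ be its goals. We may assume that goals have no outgoing edges and that every state can reach a goal. Let $\Delta$, with $2\le\Delta\le n$, bound the out-degree. Paths may repeat states and edges.

A *piecewise-constant function* (PF) maps $(0,\infty)$ to $[0,\infty]$ and is constant on each of finitely many *subdomains* $(0,p_1],(p_1,p_2],\dots,(p_r,\infty)$. Neighbouring subdomains with equal values are merged, and the remaining $p_i$ are its *breakpoints*. Every breakpoint of a pointwise minimum of PFs is a breakpoint of one of them.

Each edge $e$ has an *edge time* $C_e$, a PF with at most $c$ subdomains and values in $[C_{\min},C_{\max}]\subset(0,\infty)$. Let $H>0$ bound all breakpoints of the edge times, and put
$$K=\lceil H/C_{\min}\rceil .$$
After time $H$ the graph is static. We write $d(s)$ for the distance from $s$ to $S_g$ in that static graph.

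### B. Arrival and travel time

Entering $e$ at time $t$ gives the arrival time $a_e(t)=t+C_e(t)$. Waiting is forbidden, so the arrival time $a_\Gamma$ of a path $\Gamma$ is the composition of these maps. Its travel time is $T_\Gamma(t)=a_\Gamma(t)-t$.

### C. FIFO properties

We measure the failure of FIFO by the *overtaking number*
$$\rho=\max_{e,x}\,\big|\{t: a_e(t)=x\}\big| .$$
Each subdomain contains at most one such $t$, so $1\le\rho\le c$. FIFO graphs have $\rho=1$.

### D. Problem formulation

Given terminal functions $Z_s$, define
$$T^k_s(t)=\min_\Gamma\ \big[T_\Gamma(t)+Z_{\mathrm{end}(\Gamma)}(a_\Gamma(t))\big], \tag{1}$$
where $\Gamma$ ranges over paths from $s$ with at most $k$ edges. At goals, $Z_s=0$. At other states there are two choices.

* In the *bounded version*, $Z_s=\infty$. Then $T^k_s$ is the least travel time to a goal using at most $k$ transitions.
* In the *unrestricted version*, $k\ge K$, and $Z_s(t)$ is $d(s)$ for $t>H$ and $\infty$ otherwise. Then $T^k_s$ is the least travel time $T^*_s$ over all paths to a goal.

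To check the second claim, note that every finite term in (1) is the travel time of a path to a goal. Conversely, after $K$ edges the time exceeds $H$, so the rest of any path costs at least the static distance. When $H$ is the last breakpoint, $K$ is at most the quantity $K_{\max}$ of [1].

**Problem 1** (Minimum travel time). Given a state $s$ and a window $I=(l,r]$ or $I=(l,\infty)$, find a departure time and a path attaining $\min_{t\in I}T^k_s(t)$.

**Problem 2** (Given departure time). Given $s$ and $t_0>0$, find a path attaining $T^k_s(t_0)$.

With $I=(0,\infty)$ these are the problems of [1]. Our exact results hold for both versions, and we assume $k\ge2$.

An *operation* is an arithmetic operation or a comparison. The notation $\tilde O$ hides factors polynomial in $k$ and $\log(nc)$. For integer data written in binary, $\mathrm{poly}$ denotes a polynomial in $k$ and the input length.

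## III. Piecewise-Constant Representation

### A. Indexing by departure time

Separating the first edge in (1) gives a backward recursion like that of [1]:
$$T^0_s=Z_s,\qquad T^{j+1}_s=\min\Big\{Z_s,\ \min_{e=(s,s')}\big(C_e+T^j_{s'}\circ a_e\big)\Big\}. \tag{2}$$

### B. Indexing by arrival time

Fix a window $I$. The *elapsed time function* of a path $\Gamma$ is
$$F_\Gamma(x)=\min\{x-t:\ t\in I,\ a_\Gamma(t)=x\},$$
with $\min\emptyset=\infty$. Two journeys that reach the same state at the same instant have the same continuations, so only the shorter one matters.

For the path with no edges, $F_\Gamma$ is $0$ on $I$ and $\infty$ elsewhere. If $C_e$ has value $v_i$ on subdomain $X_i$, then
$$F_{\Gamma e}=\min_i F^{(i)},\qquad F^{(i)}(y)=\begin{cases}v_i+F_\Gamma(y-v_i)&\text{if } y-v_i\in X_i,\\ \infty&\text{otherwise.}\end{cases} \tag{3}$$
In particular, every $F_\Gamma$ is a PF.

**Example 1** (Calculation of elapsed time). In the two-state graph of [1], the loop at $s_0$ takes $1.6$. The edge to the goal $s_1$ takes $5.1$ up to time $3.5$, and $1.2$ afterwards. For $I=(0,2]$, the function $F_{s_0s_0}$ equals $1.6$ on $(1.6,3.6]$. Then $F_{s_0s_0s_1}$ equals $2.8$ on $(4.7,4.8]$ and $6.7$ on $(6.7,8.6]$. Both are infinite elsewhere.

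## IV. Implicit Optimal Policy for Non-FIFO TDSP Problems

We tabulate the last $b$ transitions for all states and times. A query explores the first $k-b$ transitions using elapsed time functions. The two parts are joined by range-minimum queries, each of which a segment tree answers in logarithmic time.

**Algorithm 1** (with parameter $0\le b\le k$).

*Preprocessing.*

1. Compute $T^j_s$ for all $s\in S$ and $j\le b$ by (2).
2. Build a range-minimum tree on the subdomains of each $T^b_s$.

*Query $(s,I)$.*

3. Enumerate depth-first all paths $\Gamma$ from $s$ with at most $k-b$ edges, maintaining $F_\Gamma$ by (3).
4. For each subdomain $X$ on which $F_\Gamma$ has a finite value $w$, form the candidate $w+\min_{x\in X}T^b_{\mathrm{end}(\Gamma)}(x)$.
5. Take the least candidate and a minimiser $x$. Return the departure time $x-w$ and the path $\Gamma$, followed by the suffix traced through (2). If no candidate is finite, report that there is no path.

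For Problem 2, replace $F_\Gamma$ by the single point $a_\Gamma(t_0)$ with value $T_\Gamma(t_0)$. The tables do not depend on the query, so they can be reused for replanning.

## V. Analysis

**Lemma 1** (Backward growth). If a PF $f$ has $\beta$ breakpoints, then $C_e+f\circ a_e$ has at most $c-1+\rho\beta$. Consequently $T^j_s$ has at most $3c(\Delta\rho)^j$ breakpoints, and preprocessing takes $\tilde O\big(nc(\Delta+(\Delta\rho)^b)\big)$ operations.

*Proof.* A breakpoint of $C_e+f\circ a_e$ is either a breakpoint of $C_e$ or is mapped by $a_e$ to a breakpoint of $f$. This proves the first claim. The function is computed by locating the image of each subdomain of $C_e$ among the breakpoints of $f$ and copying the subdomains that it meets.

Let $\beta_j$ be the largest number of breakpoints of any $T^j_s$. Then $\beta_0\le1$, and (2) gives
$$\beta_{j+1}\le 1+\Delta(c-1+\rho\beta_j)\le\Delta c+\Delta\rho\,\beta_j .$$
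Since $\Delta\rho\ge2$, it follows that $\beta_j\le(1+2c/\rho)(\Delta\rho)^j\le3c(\Delta\rho)^j$.

At level $j\ge1$, each state merges sorted lists of total length $O(c(\Delta\rho)^j)$. Reading the input and computing $\rho$ and $d$ take $\tilde O(nc\Delta)$ operations. ∎

**Lemma 2** (Forward growth). If $\Gamma$ has $j$ edges, then $F_\Gamma$ has at most $2+2cj$ breakpoints. For $j\le k$, one application of (3) takes $\tilde O(c)$ operations.

*Proof.* The bound holds for $j=0$. Each breakpoint of $F^{(i)}$ is the translate by $v_i$ of an endpoint of $X_i$ or of a breakpoint of $F_\Gamma$ interior to $X_i$. The sets $X_i$ are disjoint, so each breakpoint of $F_\Gamma$ is used for at most one $i$. Hence the functions $F^{(i)}$ together have at most $2c$ more breakpoints than $F_\Gamma$, and taking their minimum creates none. The minimum is computed by sorting these $O(kc)$ points and sweeping with a priority queue. ∎

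**Theorem 1** (Time complexity). Algorithm 1 solves Problems 1 and 2 exactly, using $\tilde O(c\Delta^{k-b})$ operations per query. Let
$$\gamma=\log_\Delta\rho,\qquad \Lambda=(\Delta\rho)^{1/(2+\gamma)}=\Delta^{(1+\gamma)/(2+\gamma)} .$$
With $b=\lfloor k/(2+\gamma)\rfloor$, preprocessing and one query together take $\tilde O(nc\,\Lambda^k)$ operations. On every graph this is at most
$$\tilde O\Big((nc)^{\,1+k/(2+\log_n c)}\Big).$$

*Proof.* Consider a finite candidate, given by $\Gamma$, $w$ and $x$. By the definition of $F_\Gamma$, the time $x-w$ lies in $I$ and $a_\Gamma(x-w)=x$. The candidate is therefore a term of (1) for that departure time.

Conversely, split an optimal path after $k-b$ edges, or at its end if it is shorter. Suppose the prefix $\Gamma$ arrives at time $x$. It costs at least $F_\Gamma(x)$, and the remainder costs at least $T^b_{\mathrm{end}(\Gamma)}(x)$. So some candidate is at most the optimum. This proves correctness.

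A query enumerates fewer than $2\Delta^{k-b}$ paths. By Lemma 2, each needs $\tilde O(c)$ operations, including its range-minimum queries.

For the stated $b$ we have $(\Delta\rho)^b\le\Lambda^k$ and $\Delta^{k-b}\le\Delta\Lambda^k\le n\Lambda^k$. Also $\Delta\le\Lambda^k$, because $k\ge2$. Lemma 1 now gives the total $\tilde O(nc\Lambda^k)$. Finally,
$$\frac1{\ln\Lambda}=\frac1{\ln\Delta}+\frac1{\ln(\Delta\rho)}\ \ge\ \frac1{\ln n}+\frac1{\ln(nc)}=\frac{2+\log_nc}{\ln(nc)} .$$
This gives the last bound. ∎

**Remark 1** (Resolution of the edge times). Since $\Lambda<\Delta$, the cost is always $\tilde O(nc\Delta^k)$. Thus $c$ need not appear in the base of the exponential, even when the departure time is free.

We next determine the best possible coefficient of $k$. In *$q$-SUM* we are given $q$ lists of at most $N$ integers and a target, all of at most $L$ bits. The question is whether one entry can be taken from each list so that their sum is the target. Let $\alpha_q$ be the infimum of the $\alpha$ for which a bounded-error randomised algorithm decides this in time $N^\alpha L^{O(1)}$. Put
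$$\sigma=\inf_{q\ge2}\alpha_q/q .$$
We have $\alpha_q\ge1$, and sorting gives $\alpha_2=1$. Hence $\sigma\le1/2$.

**Lemma 3** (Inequalities as equalities, after [10], [11]). Let $g_1,\dots,g_q$ be integers with $|g_i|<2^L$, and let $G_j=\sum_i\lfloor g_i/2^j\rfloor$. Then $\sum_ig_i\ge0$ if and only if $G_j=z$ for some $j\in\{0,\dots,L\}$ and $z\in\{0,\dots,q\}$.

*Proof.* If $G_j\ge0$, then $\sum_i g_i\ge2^jG_j\ge0$. Conversely, suppose $G_0\ge0$, and take the largest $j\le L$ with $G_j\ge0$. If $j=L$, every summand is $0$ or $-1$, so $G_j=0$. Otherwise $G_j\le2G_{j+1}+q\le q-2$. ∎

**Theorem 2** (Optimal exponent). Consider either Problem 1 or Problem 2 with integer data. The infimum of the $\nu\ge0$ for which it has a bounded-error randomised algorithm running in time $(nc)^{\nu k}\,\mathrm{poly}$ is exactly $\sigma$. Moreover, time $(\Delta\rho)^{(\sigma+\varepsilon)k}\,\mathrm{poly}$ is achievable for every $\varepsilon>0$, with a polynomial that depends on $\varepsilon$.

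*Proof. Upper bound.* All breakpoints are integers, so an integer departure time $t_0$ is equivalent to the window $(t_0-1,t_0]$. It suffices to treat a window $(l_0,r_0]$. Infinite right endpoints, here and below, are replaced by a sufficiently large integer of polynomial length.

Fix $q$ and a $q$-SUM algorithm with exponent $\alpha$, where $1\le\alpha<(\sigma+\varepsilon)q$. Write $k=k_1+\dots+k_q$ with $k_i\le h=\lceil k/q\rceil$. Set $u_0=s$ and try all $n^q$ sequences of states $u_1,\dots,u_q$.

For each path $\Gamma$ from $u_{i-1}$ to $u_i$ with at most $k_i$ edges, list $i$ receives a triple $(l,r,w)$ for each subdomain $(l,r]$ of $T_\Gamma$, where $w$ is the value there. For $i=q$ we use $T_\Gamma+Z_{u_q}\circ a_\Gamma$ instead and omit infinite values. By the first claim of Lemma 1, a path contributes $O(hc\rho^h)$ triples. The lists therefore have size, and can be built in time, $(\Delta\rho)^{k/q}\,\mathrm{poly}$.

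Choose a triple $(l_i,r_i,w_i)$ from each list. Put $W_i=w_1+\dots+w_i$ and $W_0=W_{-1}=0$. These triples describe a journey departing at time $t$ in the window exactly when
$$t\in(l_i-W_{i-1},\ r_i-W_{i-1}]\qquad(0\le i\le q).$$
They describe some journey of cost at most an integer $\theta$ exactly when
$$W_q\le\theta\quad\text{and}\quad l_i-W_{i-1}+1\le r_j-W_{j-1}\qquad(0\le i,j\le q).$$

These are $O(q^2)$ inequalities of the form $g_1+\dots+g_q\ge0$, where $g_i$ depends only on the $i$-th triple and has $L=\mathrm{poly}$ bits. By Lemma 3, their conjunction is a disjunction of $((L+1)(q+1))^{O(q^2)}$ systems of equalities. Each system becomes one $q$-SUM instance when its equalities are written as the digits of a number in a sufficiently large base.

Binary search on $\theta$ finds the optimum, and repeated halving of the lists recovers the triples. There are polynomially many calls, whose errors are reduced by majority vote. The total time is $(\Delta\rho)^{\alpha k/q}\,\mathrm{poly}$, and $\Delta\rho\le nc$.

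*Lower bound.* Take a $q$-SUM instance. After shifting the lists and the target and discarding trivial cases, its entries and its target $Y$ are non-negative. Put $U=2Y+2$ and $X=(q+1)U+Y$.

Build a layered graph consisting of a start, a second state, one layer for each list with a state for each entry, and a goal. Join consecutive layers completely, with the following edge times.

* The first edge takes $U$ on $(0,1]$, and $2U$ afterwards.
* Every edge entering the state of an entry $y$ takes $U+y$.
* Every edge entering the goal takes $U$ on $(X,X+1]$, and $2U$ otherwise.

A journey that pays $2U$ on its first or last edge costs at least $(q+3)U$. A journey avoids both penalties exactly when it departs in $(0,1]$ and its entries sum to $Y$. It then costs $(q+2)U+Y<(q+3)U$. So the optimum decides the instance, both for $I=(0,\infty)$ and for $t_0=1$.

Here $n\le qN+3$, $c=3$ and $K\le k=q+2$. Suppose an algorithm runs in time $(nc)^{\nu k}$ times a polynomial of degree $\kappa$. For fixed $q$ the graph has $O(N^2)$ edges, so $\alpha_q\le\nu(q+2)+2\kappa$. Dividing by $q$ and letting $q\to\infty$ gives $\sigma\le\nu$. ∎

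Theorem 2 uses instances with small $c$. For large $c$, the base $\Lambda$ can approach $n$. The next result gives evidence that this too is unavoidable.

**Theorem 3** (Many subdomains). Suppose that, for some $0<\varepsilon<1$, Problem 1 or Problem 2 with integer data can be solved in time $n^{(1-\varepsilon)k}\,\mathrm{poly}$. Then, for every $0<\xi<1$, satisfiability of fan-in-two circuits with $N$ inputs and $M\le N^{2-\xi}$ gates can be decided in time $2^{(1-\varepsilon/2+o(1))N}$.

*Proof.* Negate the output gate, so that the question is whether the circuit can output $0$. Number the gates $1,\dots,M$ in topological order.

We use an integer register $R$ of $2M+1$ bits, initially zero. Positions $2(M-j)+2$ and $2(M-j)+1$ are reserved for the arguments of gate $j$, and position $0$ for the output. Each position is *fed* by exactly one input or gate.

Let $\kappa\ge1$ bound the degree of the polynomial, and put $\eta=\varepsilon/(4\kappa)$. Split the inputs into $g=\lceil N/h\rceil$ groups of size at most $h=\lceil N^{\xi/2}\rceil$. Split the gates into $r=\lceil M/\lambda\rceil$ consecutive blocks of size at most $\lambda=\lceil\eta N\rceil$. Set $k=g+r+2$ and $U=k2^{2M+2}$. We build a graph in which a vehicle departing at $t\in(0,1]$ is at time $t+iU+R$ after $i$ edges.

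*Choosing the inputs.* The first edge takes $U$ on $(0,1]$, and $2U$ afterwards. It is followed by one layer for each group, with a state for each assignment to that group. Consecutive layers are joined completely. An edge entering an assignment takes $U+\sum2^u$, where $u$ ranges over the positions fed by inputs that the assignment sets to $1$. Edges of time $U$ lead from the last layer to a single state.

*Evaluating the gates.* From that state, a chain with one edge for each block leads to the goal. We maintain the following invariant before the edge of each block:

* The positions of earlier blocks are zero.
* Every other position holds the value of its feeder if that feeder is an input or a gate of an earlier block, and is zero otherwise.

Let $u$ be the lowest position of the current block. By the invariant, $z=\lfloor R/2^u\rfloor$ consists of the at most $2\lambda$ bits of that block. Its bits fed from outside the block determine the values of all gates in the block. Let $f(z)$ be the sum of $2^{u'}$ over the positions $u'<u$ fed by gates of the block that have value $1$.

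Suppose $i$ edges precede the edge of this block. For each bit pattern $z$, give that edge the time
$$U-z2^u+f(z)\qquad\text{on}\qquad\big(iU+z2^u,\ iU+(z+1)2^u\big].$$
Extend the first and last subdomains to $0$ and $\infty$. The edge erases the positions of the block and writes its results, so it preserves the invariant.

At the goal, $R$ is the output bit and the travel time is $kU+R$. Every edge takes at least $U-2^{2M+1}=U(1-\frac1{2k})$, so a departure after time $1$ costs more than $kU$. Hence the optimum is $kU$ exactly when the circuit can output $0$, both for $I=(0,\infty)$ and for $t_0=1$. All breakpoints are at most $(k-1+\frac1{2k})U$, which gives $K\le k$.

*Size.* We have $r=O(N^{1-\xi})=o(N/h)$, so $k=(1+o(1))N/h$. Also $n\le g2^h+r+3=2^{(1+o(1))h}$. Therefore $n^k\le2^{(1+o(1))N}$. The instance has length, and is built in time, $2^{2\eta N+o(N)}$. The assumed algorithm thus takes time $2^{(1-\varepsilon+2\eta\kappa+o(1))N}$, as claimed. ∎

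## VI. Planning Over Time-Dependent Flow

In the roadmap construction of [1], all edge times are derived from one forecast. We consider two models in which the edge times switch at a common set of instants.

### A. Shared switching times

**Theorem 4** (Few switching times). Suppose all breakpoints of the edge times lie in a set of $B$ instants, the last of which is $H$. With $b=\lfloor k/2\rfloor$, Algorithm 1 takes
$$\tilde O\left(nc\,\Delta^{\lceil k/2\rceil}\binom{k+B+1}{B}\right)$$
operations. If $B=o(k)$, this is $\tilde O(nc\,\Delta^{(1/2+o(1))k})$.

*Proof.* The instants divide time into $B+1$ periods. Along a path with at most $j$ edges, the periods of the visit times form a non-decreasing sequence. There are at most $\binom{j+B+1}{B}$ such sequences. A sequence fixes all edge times and the terminal value, and the departure times that produce it form an interval.

There are fewer than $2\Delta^j$ paths in (1) for $T^j_s$, so $\beta_j\le2\Delta^j\binom{j+B+1}{B}$. As in Lemma 1, level $j+1$ costs $\tilde O(n\Delta(c+\rho\beta_j))$, and $\rho\le c$. Theorem 1 bounds the query cost. For $B=o(k)$ the binomial coefficient is $2^{o(k)}$. ∎

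The hard instances in Theorem 2 have $B=3$, so this coefficient $1/2$ cannot be lowered unless $\sigma<1/2$.

### B. Randomly perturbed switching times

Now let the switching times $p_1,\dots,p_B\in(0,H]$ be independent, each with density at most $\phi$. For every edge $e$ and set $J\subseteq\{1,\dots,B\}$, an arbitrary value $C_e[J]\in[C_{\min},C_{\max}]$ is fixed beforehand. The edge times are
$$C_e(t)=C_e\big[\{j:p_j<t\}\big].$$
A switching time may affect one edge or many. The planner is given the resulting PFs, and we consider the unrestricted version.

Choose an integer $m\ge2K$ and put $\delta=H/m\le C_{\min}/2$. Divide time into the cells $((i-1)\delta,i\delta]$ for $1\le i\le m$, and the final cell $(H,\infty)$. We define functions $V_s$ that are constant on cells. At goals, $V_s=0$. At other states, $V_s=d(s)$ on the final cell, and on a bounded cell $X$,
$$V_s(X)=\min_{e=(s,s')}\ \max_{x\in X}\ \big[C_e(x)+V_{s'}(a_e(x))\big]. \tag{4}$$
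The right side refers only to later cells.

The policy $\pi$ takes a minimising edge in (4), and follows a static shortest path after time $H$. Its true travel time $T^\pi_s$ satisfies
$$T^\pi_s(t)\le V_s(t)\qquad\text{and}\qquad T^\pi_s(t)\le\bar T:=H+nC_{\max}. \tag{5}$$
The first bound follows by backward induction over cells. The second holds because edges entered by time $H$ are completed by time $H+C_{\max}$, and at most $n-1$ further edges follow.

Put $\mu=2K\delta$. Call a journey *robust* if every time at which it enters an edge is at distance more than $\mu$ from every $p_j$.

**Lemma 4** (Robust journeys). If a path $\Gamma$ from $s$ to a goal is robust for departure time $t$, then $V_s(t)\le T_\Gamma(t)$.

*Proof.* Let the journey visit $s_0,\dots,s_\ell$ at times $t=t_0<\dots<t_\ell$. We prove, by downward induction on $i\le\min(\ell,2K)$, that
$$V_{s_i}(x)\le t_\ell-t_i\qquad\text{whenever } x>0 \text{ and } |x-t_i|\le i\delta .$$
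This is clear for $i=\ell$, so let $i<\ell$.

Suppose $x>H$. Then $t_i>p_j-\mu$ for every $j$, and robustness forces $t_i>p_j$. The rest of the journey is static and costs at least $d(s_i)=V_{s_i}(x)$. This case covers $i=2K$, since then $x>i(C_{\min}-\delta)\ge H$.

Otherwise $i<2K$ and $x$ lies in a bounded cell. Every $x'$ in that cell satisfies $|x'-t_i|\le(i+1)\delta\le\mu$. For $e=(s_i,s_{i+1})$, robustness gives $C_e(x')=t_{i+1}-t_i$. Hence $|a_e(x')-t_{i+1}|\le(i+1)\delta$, and the claim follows from (4) and the induction hypothesis. ∎

An optimal journey need not be robust, since it may aim to enter an edge just after a switch. We show that a nearly optimal robust journey usually exists. To *shrink* an interval means to delete its points within distance $\mu$ of a finite endpoint.

**Lemma 5** (Unions of boxes). Let $\mathcal Q$ be a countable family of axis-parallel boxes in $\mathbb R^B$ whose sides, possibly unbounded, all have length at least $C_{\min}$. Let $Q^-$ denote $Q$ with every side shrunk. Then
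$$\Pr\Big[(p_1,\dots,p_B)\in\bigcup_{Q\in\mathcal Q}Q\ \setminus\bigcup_{Q\in\mathcal Q}Q^-\Big]\le4B(K+2)\mu\phi .$$

*Proof.* By continuity of measure, we may assume that $\mathcal Q$ is finite. Let $A_j$ be the union of the boxes with their first $j$ sides shrunk. It suffices to bound the probability of each $A_{j-1}\setminus A_j$ by $4(K+2)\mu\phi$.

Fix all coordinates except the $j$-th. The section of $A_{j-1}$ is a union of intervals of length at least $C_{\min}$. The section of $A_j$ is the union of the same intervals, each shrunk.

Choose a minimal subfamily of these intervals with the same union inside $(0,H]$. No point lies in three of its members, because among three intervals with a common point, one is contained in the union of the other two. Each member meets $(0,H]$, so it has length at least $C_{\min}$ inside $[-C_{\min},H+C_{\min}]$. There are therefore at most $2(K+2)$ members.

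Shrinking removes length at most $2\mu$ from each member. Inside $(0,H]$, the two sections thus differ by length at most $4(K+2)\mu$. Independence and the density bound complete the proof. ∎

**Theorem 5** (Polynomial policy under random switching times). In the model of this subsection, let $\varepsilon>0$ and
$$m=\max\big\{2K,\ \lceil24BK^2(\phi H)\,\bar T/\varepsilon\rceil\big\}.$$
The policy $\pi$ has at most $m+1$ subdomains per state and is always computed in $O(|E|(m+B)\log(nm))$ operations. For every fixed state $s$ and time $t$,
$$\mathbb E\big[T^\pi_s(t)-T^*_s(t)\big]\le\varepsilon .$$
For every fixed $s$ and window $I$, following $\pi$ from a time that minimises $V_s$ on $I$ solves Problem 1 with expected additive error at most $\varepsilon$.

*Proof.* The cells and switching times cut $(0,H]$ into at most $m+B$ intervals. Each $a_e$ maps each of these into at most two cells. Together with one static shortest path computation, this gives the operation count.

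Fix a non-goal state $s$ and a threshold $\theta$. Consider every path from $s$ to a goal, every permitted departure time, and every vector $p^\circ$ of switching times under which this journey costs at most $\theta$. For a window we use only rational departure times. This loses no value of any $T_\Gamma$, since a subdomain that meets $I$ does so in an interval of positive length.

Let such a journey enter its edges at times $t_0<\dots<t_{\ell-1}$. Associate with it the box whose $j$-th side is the member of
$$(-\infty,t_0),\ [t_0,t_1),\ \dots,\ [t_{\ell-1},\infty)$$
that contains $p_j^\circ$. All sides have length at least $C_{\min}$. A given path and departure time produce finitely many boxes, so the family is countable.

For every vector $p$ in this box, the sets $\{j:p_j<t_i\}$ are the same as for $p^\circ$. By induction along the path, the journey has the same times and the same cost under $p$. If $p$ lies in the shrunk box, the journey is also robust.

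Let $\mathrm{OPT}$ be the optimum and $\mathrm{ALG}$ the cost obtained with $\pi$. If $\mathrm{OPT}\le\theta$, then $p$ lies in one of the boxes. If $p$ lies in a shrunk box, then $\mathrm{ALG}\le\theta$ by Lemma 4 and (5). Lemma 5 therefore gives
$$\Pr[\mathrm{OPT}\le\theta<\mathrm{ALG}]\le8BK(K+2)\phi\delta\le24BK^2\phi\delta\le\varepsilon/\bar T .$$
Since $0\le\mathrm{OPT}\le\mathrm{ALG}\le\bar T$, integrating over $\theta\in[0,\bar T]$ gives $\mathbb E[\mathrm{ALG}-\mathrm{OPT}]\le\varepsilon$. ∎

**Remark 2** (Randomness is needed). Apply the lower-bound construction of Theorem 2 to the lists $\{0,y_i\}$ of a Subset Sum instance with $0\le y_i\le Y$. Yes and no instances are separated by more than $C_{\min}/2$, while $B=3$ and both $K$ and $\bar T/C_{\min}$ are $O(n)$. With worst-case switching times, it is thus NP-hard to achieve additive error $C_{\min}/2$.

## VII. Examples

### A. Two-state graph

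Run Algorithm 1 on Example 1 in the bounded version, with $k=2$ and $b=1$. The table $T^1_{s_0}$ is the edge time to the goal. The prefix $s_0s_0$ has elapsed time $1.6$ on $(1.6,3.6]$, where the minimum of the table is $1.2$. This gives the best candidate, $2.8$, for any departure in $(1.9,2]$. The other candidates equal $5.1$.

### B. A chain with an exponentially large policy

This family shows why the policy in Theorem 1 has to be implicit.

**Theorem 6** (Size of explicit policies). For every even $c\ge2$ and every $k\ge2$, there is an acyclic instance with $n=k+1$, $\Delta=2$, $K\le k$ and integers of $O(k\log c)$ bits in which both $T^*_{s_0}$ and every optimal policy at the start $s_0$ have at least $c^k$ subdomains.

*Proof.* Take a chain $s_0s_1\cdots s_k$ with goal $s_k$, and put $U=2kc^k$. For $0\le z<c$, the $z$-th subdomain of the $i$-th edge is
$$\big((i-1)U+zc^{k-i},\ (i-1)U+(z+1)c^{k-i}\big],$$
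with the first and last extended to $0$ and $\infty$. On it, an edge $i<k$ takes $U-zc^{k-i}$. The last edge takes $U$ for even $z$ and $U+c^k$ for odd $z$. Add an edge $(s_0,s_k)$ of constant time $kU+1$. All breakpoints are below $(k-1)U+c$, and $C_{\min}\ge U-c^k$, so $K\le k$.

Depart in $(R,R+1]$, where $R$ is an integer with $0\le R<c^k$. After $i<k$ chain edges, the time lies in $(iU+R_i,\,iU+R_i+1]$, where $R_i=R\bmod c^{k-i}$. Since $c$ is even, $R_{k-1}$ has the parity of $R$.

If $R$ is even, the chain takes $kU-(R-R_{k-1})\le kU$. If $R$ is odd, it takes $kU-(R-R_{k-1})+c^k\ge kU+c$. The unique optimal first edge therefore alternates between the chain and the direct edge as $R$ increases, and the optimal value changes each time. ∎

For fixed $k$ this is $\Omega((nc)^k)$ subdomains. For $c=2$ it is $2^{n-1}$, so the polynomial-time claim of [1] does not hold when $k$ is allowed to grow. The graph has only $k+2$ paths from $s_0$, and Algorithm 1 with $b=0$ solves both problems on it in $\tilde O(c)$ operations.

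## VIII. Conclusion and Future Work

We have reduced the exponent for exact planning with piecewise-constant non-FIFO edge times from $k+2$ to $1+k/(2+\log_nc)$, using an implicit policy. For integer data, lowering the worst-case coefficient $1/2$ is equivalent to proving $\sigma<1/2$. Replacing the factor $n^k$ by $n^{(1-\varepsilon)k}$, while remaining polynomial in $c$, would speed up satisfiability of subquadratic-size circuits. With independent switching times of bounded density, a policy of small expected error costs only polynomially in $K$.

We have not shown that the base $\Lambda$ is optimal for each fixed $\gamma>0$, and this remains open. It would also be useful to reduce the polynomial in Theorem 5, and to weaken its independence assumption so that it covers forecasts issued at regular intervals.
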